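# Short Proofs of the Memory Bounds for Stochastic Games with Disjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive query in a finite turn-based stochastic game asks a player to meet at least one of $n$ probability thresholds on reachability and safety objectives. Winkler and Weininger bounded the worst-case memory that this requires. If both players may randomize, it is exactly $2^n-1$, and no memory is needed when all thresholds are $1$. If neither may randomize, it is at least $\binom{n}{\lfloor n/2\rfloor}$ for thresholds $1$, and infinite in general. We give a simpler proof of all these bounds. A single game, with one binary decision per play, yields the lower bound $2^n-1$ for both reachability and safety.

We also recover their complexity bounds for stochastic games, with one exception. Under deterministic strategies, safety queries with thresholds $1$ and absorbing unsafe states were stated to be in EXPTIME. We show that they are NEXPTIME-hard and in EXPSPACE.

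## 1 Introduction

In a stochastic game (SG), two players, Eve and Adam, share control of a finite graph with chance. A *disjunctive query* (DQ) lists $n$ objectives, each with a probability threshold. Eve announces a strategy, Adam answers it, and at least one threshold must be met. The main result on strategies of Winkler and Weininger [WW, Thm. 1] classifies the memory that Eve needs.

The most laborious part of that classification is the lower bound $2^n-1$, which they prove twice. For reachability, they reduce from conjunctive queries and reanalyze a game from [FH] against randomized strategies. For safety, they build a three-stage game with a penalty that depends on a set chosen by Eve.

The following example replaces both arguments. Chance gives Eve a random set $X$ of colors out of $n$, and then names one color $i$. Eve takes either the color $i$ or a lottery ticket that yields each color with probability $1/(n+1)$. Unless she already has every color, the expected number of new colors on the ticket is strictly between $0$ and $1$. If she wants many colors, she must therefore take $i$ exactly when $i\notin X$. If she wants few, she must do the opposite. Either way she has to remember $X$. A small gadget turns the requirement to optimize this expectation into a DQ.

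**Contributions and overview.**

- Section 3 proves all of [WW, Thm. 1], including its entries for non-stochastic games. It assumes no result on multi-objective games. The outside facts used are hyperplane separation, memoryless optimal strategies for a single objective, and the chain partition of the Boolean lattice.
- Section 4, which is not needed for Section 3, treats the entries for stochastic games in their complexity table [WW, Thm. 2]. We prove all but the EXPTIME upper bound, which would imply EXPTIME = NEXPTIME. We do not discuss their value iteration algorithm.

**Related work.** Passing from a DQ to a weighted sum by separation is an idea of Chen et al. [CFKSW]. Their theorem on total rewards is applied in [WW] after a translation, whereas we run the argument directly. The gadget in our Lemma 3 is that of [WW, Lem. 3] with a different bias. What is new is its use for expected values, together with the game above, which resembles the indexing problem of communication complexity.

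For deterministic strategies, Lemma 5 shortens the three-stage games of [FH, WW]. Lemma 6 follows the antichain argument of Fijalkow and Horn [FH] (see also [B+]), with chains as memory states as in [BFRV]. Lemma 7 is the game of [WW, Lem. 7 and 8] with one probability changed, which makes the threshold rational. Expansions of the kind used there are studied in [BHO].

In Section 4, the PSPACE-hardness proof starts from a construction of [RRS]. Graf, Lin and Majumdar [GLM] prove NEXPTIME-hardness for a different problem, namely Boolean combinations of almost-sure and positive-probability objectives under randomized strategies. Like them, we exploit partially ordered quantification, an idea familiar from games with private information [PR].

## 2 Preliminaries

**General definitions.** We write $[n]=\{1,\dots,n\}$ and $B_n=\binom{n}{\lfloor n/2\rfloor}$, where $n\ge1$.

**Stochastic games and strategies.** An SG is a finite directed graph without dead ends, with states $S$ and an initial state $s_0$. Each state belongs to Eve, to Adam or to chance. A chance state assigns positive probabilities to its successors. A *sink* has only itself as a successor. A *history* is a finite path from $s_0$, and a *play* is an infinite one.

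A *strategy* maps each history ending in one of the player's states to a distribution on successors. It is *deterministic* if it never randomizes. We write $\sigma$ for Eve's strategies and $\tau$ for Adam's. The phrases "under general strategies" and "under deterministic strategies" refer to both players.

We measure memory as in [WW]. An automaton has a memory set $M$, an initial memory value, and an update $\mu\colon S\times M\to M$ applied on entering a state. It chooses the distribution of the next move from the current state and memory. The *memory* of $\sigma$ is the least $|M|$ of an automaton realizing it. An *MD* strategy is deterministic with memory $1$.

The *continuation* of $\sigma$ after a history $\pi$ is the map $\rho\mapsto\sigma(\pi\rho)$. It is determined by the current state and memory, which gives the following.

**Observation 1.** If $\sigma$ has $k$ different continuations after histories ending in the same state, then its memory is at least $k$.

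**Reachability-safety queries.** An objective $O_i$ is either $\lozenge T_i$ (reach $T_i$) or $\square T_i$ (stay in $T_i$). A state has *color* $i$ if it lies in $T_i$ in the first case, and outside $T_i$ in the second. Thus $O_i$ asks to see, or to avoid, color $i$. The set of colors of $s$ is $\mathrm{col}(s)$. In our constructions, states are colorless unless stated otherwise.

Put $y_i(\sigma,\tau)=\mathbb P^{\sigma,\tau}(O_i)$. Given $x\in(0,1]^n$, a strategy $\sigma$ *achieves* the DQ $\bigvee_i\mathbb P(O_i)\ge x_i$ if for every $\tau$ some $i$ satisfies $y_i(\sigma,\tau)\ge x_i$. *Qualitative* DQs have all $x_i=1$, while *quantitative* DQs have arbitrary thresholds. *Mixed* DQs may contain both kinds of objective. In a *sink* DQ, only sinks are colored.

A game is *stopping* if every pair of strategies reaches a sink almost surely. Reaching a set of sinks then has the same probability as avoiding all other sinks.

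**Observation 2.** In a stopping game, reachability sink DQs and safety sink DQs translate into each other, with the same thresholds and the same achieving strategies.

**Goal-unfolding.** The *unfolding* has states $(s,V)$ with $V\subseteq[n]$. It starts in $(s_0,\mathrm{col}(s_0))$ and moves from $(s,V)$ to $(t,V\cup\mathrm{col}(t))$ when the game moves from $s$ to $t$. Its histories and strategies correspond to those of the game. We apply to it the following special case of the classical theorem on mean-payoff games.

**Fact 1** [LL]. Let $r$ be a real function on the states of a finite SG that is eventually constant along every play, with final value $r_\infty$. Then some MD strategy of Eve maximizes $\inf_\tau\mathbb E^{\sigma,\tau}[r_\infty]$ among all her strategies. The symmetric statement holds for Adam.

## 3 Strategy Complexity

Memory $b$ is *sufficient* for a class of DQs if every achievable query of the class, in every game, is achieved with memory at most $b$. It is *necessary* if some achievable query of the class cannot be achieved with less. "Exactly" means both.

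**Theorem 1** ([WW, Thm. 1]). *For DQs with $n$ objectives, Eve's worst-case memory is as shown in Table 1. The entries for SGs hold for reachability and for safety separately. The upper bounds under general strategies also hold for mixed DQs.*

| | SG, general strategies | SG, deterministic strategies (already for sink DQs) | No chance states, deterministic strategies |
|---|---|---|---|
| Qualitative | MD suffices (Lem. 2) | at least $B_n$ (Lem. 5) | safety: exactly $B_n$; reachability: MD suffices (Lem. 5, 6) |
| Quantitative | exactly $2^n-1$ (Lem. 2, 4) | infinite for $n\ge2$ (Lem. 7) | not applicable |

*Table 1: Eve's memory.*

### 3.1 Strategy Complexity under General Strategies

We first turn a DQ into a single expectation, which gives the upper bounds. We then turn an expectation into a DQ, which gives the lower bounds.

**Lemma 1.** *Under general strategies, $\sigma$ achieves a DQ with thresholds $x$ iff there is a probability vector $w$ such that*
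$$w\cdot y(\sigma,\tau)\ \ge\ w\cdot x\qquad\text{for all }\tau. \tag{1}$$

*Proof.* If a weighted average of the numbers $y_i-x_i$ is non-negative, then so is one of them. Hence (1) is sufficient.

Conversely, let $\sigma$ be achieving. The set $K$ of all vectors $y(\sigma,\tau)$ is convex. Indeed, suppose Adam chooses between two strategies by an initial biased coin toss. The same distribution on plays arises from the strategy that, after each history, uses the conditional distribution of his next move given that history.

By assumption, $K$ is disjoint from the convex set $U=\{u\in\mathbb R^n: u_i<x_i\text{ for all }i\}$. Hyperplane separation gives $w\neq0$ with $w\cdot u\le w\cdot y$ for all $u\in U$ and $y\in K$. Since $U$ is unbounded below in each coordinate, $w\ge0$. Normalize $w$ and let $u$ tend to $x$. ∎

**Lemma 2.** *Under general strategies, every achievable mixed DQ is achieved by a deterministic strategy with memory at most $2^n-1$. If the DQ is qualitative, an MD strategy suffices.*

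*Proof.* Take $\sigma$ and $w$ satisfying (1). In the unfolding, let $r(s,V)$ be the total weight of the objectives that hold when exactly the colors in $V$ are seen. As $V$ only grows, $r$ is eventually constant, and $\mathbb E[r_\infty]=w\cdot y$. By Fact 1, some MD strategy of the unfolding also satisfies (1), so it achieves the DQ.

This strategy only needs to store $V$. Once $V=[n]$, no move affects any objective, so it may store $\emptyset$ in place of $[n]$. This leaves $2^n-1$ values.

If the DQ is qualitative, choose $i$ with $w_i>0$. Then (1) forces $y_i(\sigma,\tau)=1$ for all $\tau$, so the $i$-th disjunct is achievable alone. By the first part, memory $2^1-1=1$ suffices for it. ∎

From now on, $N$ denotes the number of objectives that a play satisfies.

**Lemma 3.** *Let $\mathcal G$ be an SG with $n$ objectives, and let $c\in[0,n]$. Adding $n+2$ states, none of them Eve's, yields a game $\mathcal G'$ and a DQ with the same kinds of objectives such that, under general strategies, $\sigma$ achieves the DQ iff $\mathbb E^{\sigma,\tau}[N]\ge c$ in $\mathcal G$ for all $\tau$.*

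*Proof.* A new initial chance state enters $\mathcal G$ with probability $1/(n+1)$. Otherwise Adam picks one of $n$ new sinks. The $j$-th sink is colored so that the play ending there satisfies $O_j$ and no other objective. All thresholds are $(1+c/n)/(n+1)$.

A strategy of Adam consists of a strategy $\tau$ in $\mathcal G$ and a distribution $q$ on the new sinks. Let $y=y(\sigma,\tau)$ in $\mathcal G$, and let $\bar y=\mathbb E^{\sigma,\tau}[N]/n$ be the average of its entries. In $\mathcal G'$ the objectives have probabilities
$$\frac{y_i+nq_i}{n+1},\qquad\text{with average}\qquad\frac{1+\bar y}{n+1}.$$
If $\bar y\ge c/n$, one of them meets the threshold. If $\bar y<c/n$, Adam takes $q_i=(1+\bar y-y_i)/n$. These numbers are non-negative and sum to $1$. They make every probability equal to the average, which is below the threshold. ∎

**Lemma 4.** *Under general strategies, memory $2^n-1$ is necessary both for quantitative reachability DQs and for quantitative safety DQs.*

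*Proof.* Consider the following game without Adam. It has sinks $t_0,\dots,t_n$, where $t_0$ is colorless and $t_i$ has color $i$ for $i\ge1$.

1. For $j=1,\dots,n$ in turn, a fair coin decides whether the play passes through a state of color $j$. The play then arrives at a state $h$. Let $X$ be the set of colors seen so far.
2. From $h$, chance moves uniformly to one of Eve's states $e_1,\dots,e_n$.
3. At $e_i$, Eve moves either to $t_i$ or to a *lottery* state, which moves uniformly to one of $t_0,\dots,t_n$.

Let $X\ne[n]$. Moving to $t_i$ adds one new color if $i\notin X$, and none if $i\in X$. The expected number of new colors in the lottery is
$$\frac{n-|X|}{n+1}\in(0,1).$$

Eve decides only once, and each pair $(X,i)$ has positive probability. So every strategy maximizing $\mathbb E[N]$ takes the strictly better option with probability $1$, for every $X\ne[n]$ and every $i$.

- For reachability, $N$ counts the colors seen, and she must move to $t_i$ exactly when $i\notin X$.
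- For safety, $N$ counts the colors not seen, and she must move to $t_i$ exactly when $i\in X$.

In both cases, the $2^n-1$ sets $X\neq[n]$ give different continuations at $h$.

Apply Lemma 3 with $c=\max_\sigma\mathbb E^\sigma[N]$. The resulting DQ is achieved precisely by the maximizing strategies, and Observation 1 finishes the proof. ∎

### 3.2 Strategy Complexity under Deterministic Strategies

To move colors onto sinks we use a device from [WW]. A *leak* is a chance state that enters a sink of its own with probability $1/2$, and otherwise lets the play go on.

**Lemma 5.** *Under deterministic strategies, memory $B_n$ is necessary for qualitative safety DQs in games without chance. In SGs, it is necessary for qualitative safety sink DQs and for qualitative reachability sink DQs.*

*Proof.* As $B_1=1$, assume $n\ge2$. Let $X$ and $Y$ range over the subsets of $[n]$ of size $\lfloor n/2\rfloor$. Adam picks a state $a_X$, which has the colors outside $X$ and leads to Eve's state $h$. There Eve picks a state $b_Y$. From $b_Y$, Adam picks some $i\in Y$ and moves to a sink with all colors except $i$.

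Some color is avoided iff $i\in X$. So Eve achieves the safety DQ iff she always chooses $Y\subseteq X$, that is, $Y=X$. This requires $B_n$ different continuations at $h$.

For sink DQs, make $a_X$ a leak and move its colors to its sink. Deterministic strategies fix one triple $X,Y,i$, and some color is avoided almost surely iff $i\in X$. The same argument applies, and Observation 2 gives the reachability version. ∎

The matching upper bound in [FH] lets the memory update read edges. Using chains gives it for updates that read only states, as required here.

**Lemma 6.** *In games without chance and under deterministic strategies, MD strategies suffice for qualitative reachability DQs, and memory $B_n$ suffices for qualitative safety DQs.*

*Proof.* A reachability DQ asks to reach $\bigcup_iT_i$. Eve does so by always decreasing the number of steps within which she can force this.

For safety, call $V\subseteq[n]$ *harmless at $s$* if Eve can ensure that the play from $s$ misses some color outside $V$. In that case:

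- $V\ne[n]$, and $V\cup\mathrm{col}(s)$ is harmless at $s$;
- $V$ is harmless at some successor if $s$ is Eve's, and at every successor if $s$ is Adam's.

The subsets of $[n]$ can be partitioned into $B_n$ chains under inclusion [BTK]. These chains are the memory values. Let $V(s,m)$ be the largest member of the chain $m$ that is harmless at $s$, if there is one. Eve maintains the invariant that, for the current state $s$ and memory $m$, the set $V(s,m)$ exists and contains all colors seen.

If the DQ is achievable, then $\emptyset$, and hence $\mathrm{col}(s_0)$, is harmless at $s_0$. Eve starts with the chain containing $\mathrm{col}(s_0)$. At her own states she picks a successor at which $V(s,m)$ is harmless. Thus, whoever moves to the next state $t$, the set $V(t,m)$ exists and contains $V(s,m)$. Let $\mu(t,m)$ be the chain containing $V(t,m)\cup\mathrm{col}(t)$. This set is harmless at $t$, so the invariant is preserved. Since $[n]$ is never harmless, some color is never seen. ∎

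**Lemma 7.** *Under deterministic strategies, infinite memory is necessary for quantitative reachability sink DQs and for quantitative safety sink DQs, already with two objectives and thresholds $3/4$.*

*Proof.* A fair coin leads either to a state where Adam picks one of the sinks $t_1,t_2$, or to Eve's state $e$. At $e$ she picks $i\in\{1,2\}$. Chance then moves to $t_i$ with probability $1/3$, and otherwise back to $e$. The DQ is $\mathbb P(\lozenge t_1)\ge\frac34\vee\mathbb P(\lozenge t_2)\ge\frac34$.

Only the sink picked by Adam can meet its threshold. So $\sigma$ is achieving iff it reaches each sink from $e$ with probability at least, and hence exactly, $1/2$.

Number the visits to $e$ from $0$. Let $a_k=1$ if $\sigma$ picks $i=1$ at visit $k$, and $a_k=0$ otherwise. Let $r_k$ be the probability of reaching $t_1$ from that visit on. Then $r_k=\frac13a_k+\frac23r_{k+1}$.

To see that $r_0=1/2$ is attainable, put $\rho_0=1/2$, choose $a_k=1$ iff $\rho_k>1/2$, and put $\rho_{k+1}=(3\rho_k-a_k)/2$. All $\rho_k$ lie in $[0,1]$, so $r_0-\rho_0=(2/3)^k(r_k-\rho_k)\to0$.

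Whenever $r_0=1/2$, the identity $r_{k+1}=(3r_k-a_k)/2$ shows by induction that $r_k$ is an odd integer divided by $2^{k+1}$. The $r_k$ are thus distinct, and so are the continuations at $e$. Observation 1 gives the claim for reachability, and Observation 2 gives it for safety. ∎

For $n>2$, repeat a disjunct. This completes the proof of Theorem 1.

## 4 Computational Complexity

We now consider deciding whether a DQ is achievable, with rational probabilities and thresholds given in binary.

**Theorem 2.** *The bounds in Table 2 hold for reachability and for safety separately, except where the table restricts them to safety.*

| | SG, general strategies | SG, deterministic strategies, sink DQs |
|---|---|---|
| Qualitative | in P (Lem. 8) | NEXPTIME-hard (Lem. 9); safety is in EXPSPACE (Lem. 10) |
| Quantitative | PSPACE-hard, in NEXPTIME (Lem. 8) | undecidable (Lem. 11) |

*Table 2: Complexity of achievability.*

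This agrees with [WW, Thm. 2] except in the upper right cell, where that theorem states PSPACE-hardness and, for safety, membership in EXPTIME. We strengthen the first claim and do not prove the second: by Lemma 9, it fails unless EXPTIME = NEXPTIME. The sketch of [WW, Lem. 13] explores the branches of a chance state one after another on an alternating machine. This appears to let Eve's moves in one branch depend on Adam's moves in another. We omit the known entries for games without chance, for which see [FH].

### 4.1 Computational Complexity under General Strategies

**Lemma 8.** *Under general strategies, qualitative mixed DQs are in P and quantitative mixed DQs are in NEXPTIME. Quantitative reachability DQs and quantitative safety DQs are PSPACE-hard.*

*Proof.* By the proof of Lemma 2, a qualitative DQ is achievable iff one of its disjuncts is. A single almost-sure reachability or safety objective is decidable in polynomial time [EY].

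By the same proof, a quantitative DQ is achievable iff (1) holds for some $w$ and some MD strategy $\sigma$ of the unfolding. For fixed $\sigma$, Fact 1 lets us restrict (1) to Adam's MD strategies in the unfolding, so the admissible $w$ form a polytope. Its coefficients come from reachability probabilities in Markov chains of exponential size. By Cramer's rule, they and the vertices of the polytope have exponential bit length. Guess $\sigma$ and a vertex $w$. Checking (1) means solving a mean-payoff Markov decision process of exponential size, which linear programming does in exponential time [Put].

For hardness, take a quantified Boolean formula whose matrix is a conjunction of $m$ non-empty clauses, each with at most three literals. The variables are set in quantifier order, the existential ones by Eve and the universal ones by a fair coin. Each choice visits a state for the literal made true. The formula is true iff Eve can satisfy all clauses almost surely, that is, make the expected number of true clauses at least $m$.

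For reachability, give each clause the objective of visiting one of its literals. For safety, take one objective for each clause and each of the at most seven satisfying assignments of its variables: avoid the literals that contradict this assignment. In both cases $N$ is the number of true clauses. Apply Lemma 3 with $c=m$. ∎

### 4.2 Computational Complexity under Deterministic Strategies

Both reductions below use a fair coin that selects one of two *lanes*. Eve's moves in one lane cannot depend on Adam's moves in the other, but the query can compare the two lanes.

**Lemma 9.** *Under deterministic strategies, qualitative safety sink DQs and qualitative reachability sink DQs are NEXPTIME-hard.*

*Proof.* It is NEXPTIME-hard to decide whether a graph on $\{0,1\}^\ell$, given by a circuit for its edge relation, is 3-colorable [PY]. Build a circuit $\psi(u,v,a,b)$ of fan-in at most two checking that $a,b\in\{01,10,11\}$, that $a=b$ if $u=v$, and that $a\ne b$ if $uv$ is an edge. The graph is 3-colorable iff there are functions $f,g$ such that $\psi(u,v,f(u),g(v))$ holds for all $u,v$.

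Introduce a variable $z_j$ for each gate. The statement "some gate variable disagrees with the value computed from its input variables, or the output variable is $1$" has a disjunctive normal form $D$ of polynomial size. Moreover, $\psi$ holds iff $D$ holds for all $z$.

In the first lane, Adam sets $u$ and then Eve sets $a$. In the second, Adam sets $v$, Eve sets $b$, and Adam sets $z$. Bits are set one at a time, each by passing through a leak for the chosen literal. Both lanes end in a colorless sink. Each term of $D$ gives one objective: avoid the sinks of the literals that contradict the term.

Deterministic strategies fix one assignment, and a literal's sink has positive probability iff the literal is true. So the qualitative DQ holds iff $D$ does. Eve's strategies amount to pairs $(f,g)$, and Adam can realize every $(u,v,z)$. Hence the DQ is achievable iff the graph is 3-colorable. Observation 2 covers reachability. ∎

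**Lemma 10.** *Under deterministic strategies, qualitative safety sink DQs are in EXPSPACE.*

*Proof.* A *budget* is a non-empty family of subsets of $[n]$ that is closed under taking subsets. Consider the following game without chance on pairs $(s,F)$ of a state and a budget. It starts at $s_0$ with the budget of all proper subsets.

- At a sink $s$ the game ends, and Eve wins iff $\mathrm{col}(s)\in F$.
- At any other state of a player, the owner picks a successor and $F$ is kept.
- At any other chance state, Eve assigns a budget $F_t$ to each successor $t$, such that $\bigcup_tA_t\in F$ whenever all $A_t\in F_t$. Adam then picks a pair $(t,F_t)$.

Eve wins infinite plays. We claim that she wins this game iff the DQ is achievable.

Let $\sigma$ be achieving. Write $A(\pi,\tau)$ for the set of colors seen with positive probability when $\sigma$ and $\tau$ are played from the history $\pi$ on. Eve follows $\sigma$ and maintains that $A(\pi,\tau)\in F$ for all $\tau$. At a chance state she lets $F_t$ consist of all subsets of the sets $A(\pi t,\tau)$, as $\tau$ varies. This is legal because Adam can choose his behavior after the different histories $\pi t$ independently. The invariant makes her win at every sink.

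Conversely, a winning strategy yields a deterministic $\sigma$ and a budget for each history consistent with $\sigma$. Fix $\tau$. By induction on $k$, the set of colors seen with positive probability within $k$ steps after such a history belongs to its budget. For the history $s_0$ and large $k$, this says that some color is avoided almost surely.

Every budget contains $\emptyset$, so $F_t\subseteq F$. A play therefore has at most $|S|\,2^n$ different positions. If Adam can win, he can do so without repeating a position, so it suffices to play that many rounds. An alternating machine does this in exponential time, and alternating exponential time equals EXPSPACE [CKS]. ∎

**Lemma 11.** *Under deterministic strategies, quantitative reachability sink DQs and quantitative safety sink DQs are undecidable.*

*Proof.* Let $\Theta$ be a finite set of tiles and $R_{10},R_{01}\subseteq\Theta^2$. It is undecidable whether there is a tiling $f\colon\mathbb N^2\to\Theta$ in which all pairs $(f(i,j),f(i+1,j))$ lie in $R_{10}$ and all pairs $(f(i,j),f(i,j+1))$ lie in $R_{01}$ [Ber]. (The quadrant and the plane are equivalent by compactness.) Let $R_{00}$ be equality on $\Theta$.

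A *counter* is a state where Adam either moves on or returns through a leak. Lane $\ell\in\{1,2\}$ has two counters, followed by a state where Eve picks a sink $(\ell,d)$ with $d\in\Theta$. This game is stopping. Let $p_s$ be the probability of ending in the sink $s$.

Adam's strategy fixes the numbers $i_\ell,j_\ell\in\mathbb N\cup\{\infty\}$ of returns at the counters. Eve's strategy amounts to two functions $f_1,f_2\colon\mathbb N^2\to\Theta$. In lane $\ell$, the probabilities of passing the first counter and of passing both are
$$\alpha_\ell=2^{-1-i_\ell},\qquad\beta_\ell=2^{-1-i_\ell-j_\ell}.$$
Each is the sum of the $p_s$ over a fixed set of sinks.

For $\delta\varepsilon\in\{00,10,01\}$ and $(d,d')\notin R_{\delta\varepsilon}$, consider the conjunction
$$\begin{gathered}p_{(1,d)}>0,\qquad p_{(2,d')}>0,\\ 2^{\delta-1}\alpha_2<\alpha_1<2^{\delta+1}\alpha_2,\qquad 2^{\delta+\varepsilon-1}\beta_2<\beta_1<2^{\delta+\varepsilon+1}\beta_2.\end{gathered}$$
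It holds iff all four counts are finite, Eve answers $d$ and $d'$, and $(i_2,j_2)=(i_1+\delta,j_1+\varepsilon)$. Call its negation a *clause*. Then Eve satisfies every clause against every $\tau$ iff $f_1=f_2$ and this function is a tiling.

Each clause is a disjunction of inequalities $\sum_sc_sp_s\ge0$ with integer coefficients. Let $K\ge1$ bound all $|c_s|$. Replace every sink $s$ by a uniform choice among $2K$ new sinks. Give each inequality of each clause its own target, containing $K+c_s$ of the sinks replacing $s$, for every $s$. This target has probability at least $1/2$ iff the inequality holds.

Finally, as in Lemma 7, play this game only with probability $1/2$. Otherwise Adam picks a clause and enters a sink that lies in exactly the targets of that clause. With all thresholds $3/4$, the DQ holds iff the chosen clause does. So it is achievable iff a tiling exists. Observation 2 covers safety. ∎

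## 5 Conclusion and Future Work

Under general strategies, DQs can be exchanged for single expectations in both directions, and all memory bounds for that case follow from this exchange and one small game. Under deterministic strategies, the lower bounds follow by counting continuations at a single state.

Two gaps remain in Table 2. Quantitative DQs under general strategies lie between PSPACE and NEXPTIME. Qualitative safety sink DQs under deterministic strategies lie between NEXPTIME and EXPSPACE. We have also not settled whether the reachability version of the latter problem is decidable.
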